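\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\bf A sharp trade-off between stability and convergence rate for multivariate regression by least squares tensor product polynomials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\noindent{\bf Abstract}--- We study regression on $[0,1]^d$, $d\ge2$, by unweighted least squares over polynomials of degree at most $N$ in each variable. The regression function lies in a ball of the isotropic Sobolev space $H^r$ with $r>d/2$, the noise is Gaussian, and the risk is measured in the $L^2$ norm of the sampling distribution. BenSaber, Dabo-Niang and Karoui showed that under Chebyshev sampling this estimator is stable with $O(N^d\log N)$ points, and gave a convergence rate that loses $d/2$ derivatives. We prove that the exact loss is $(d-1)/4$ derivatives, and that another distribution can reduce it only at a cost in stability. More precisely, consider any fixed sampling distribution with the Bernstein--Markov property on the cube. If $O(N^\nu\log N)$ points give a well conditioned Gram matrix, where $d\le\nu\le(3d-1)/2$, then no choice of degree gives a worst case risk of smaller order than $n^{-2s/(2s+d)}$, with $s=r-(3d-1-2\nu)/4$. An explicit distribution attains this bound for each $\nu$. The smallest stable sample size compatible with the classical rate $n^{-2r/(2r+d)}$ has order $N^{(3d-1)/2}\log N$ in this class, and order $N^{2d-1}\log N$ among its members that have a density. Finally, a differently shaped polynomial space of dimension $O(N^d)$ attains the classical rate under Chebyshev sampling and is stable with $O(N^d\log N)$ points.

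\section{Introduction}

Let $d\ge2$ and $I=[0,1]$. We observe
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n.
\end{equation}
The $X_i$ are i.i.d.\ with a law $\rho$ on $I^d$, called the design. The $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the $X_i$, with $\sigma>0$ fixed. We fix $r>d/2$ and assume that $f$ belongs to $\cB^r$, the set of restrictions to $I^d$ of functions in the unit ball of $H^r(\R^d)$. We write
$$\|g\|_\rho^2=\int g^2\,d\rho,\qquad \|g\|_n^2=\frac1n\sum_{i=1}^ng(X_i)^2,\qquad \|g\|_\infty=\sup_{I^d}|g|.$$
For $\alpha\ge-\frac12$, the Beta design $\rho_\alpha$ has density proportional to $\prod_jx_j^\alpha(1-x_j)^\alpha$. The Chebyshev design is $\rho_*=\rho_{-1/2}$.

Let $\cH_N$ be the space of polynomials of degree at most $N$ in each variable. Its Christoffel function $\lambda_N$ and the associated constant $K_N$ are
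$$\lambda_N(z)=\min\big\{\|p\|_\rho^2:\ p\in\cH_N,\ p(z)=1\big\},\qquad K_N=\sup_{z\in I^d}\frac1{\lambda_N(z)}=\sup_{0\ne p\in\cH_N}\frac{\|p\|_\infty^2}{\|p\|_\rho^2}.$$
We call $\rho$ \emph{admissible} if it has the Bernstein--Markov property, that is, if all $K_N$ are finite and $\log K_N=o(N)$. This holds whenever every subcube of side $t$ has mass at least $ct^b$, for some $b,c>0$. No product structure or density is required. Throughout, the design does not depend on $N$ or $n$.

Let $G_N$ be the empirical Gram matrix of a $\rho$-orthonormal basis of $\cH_N$. For $\rho_\alpha$ one may take the tensor product Jacobi basis. The least squares estimator and its truncation are
$$\widehat f_N=\arg\min_{p\in\cH_N}\sum_{i=1}^n\big(p(X_i)-Y_i\big)^2,\qquad \widehat F_N=\max\big(-M,\min(M,\widehat f_N)\big),$$
where $M\ge\sup_{f\in\cB^r}\|f\|_\infty$ is fixed, and $\widehat f_N=0$ if $G_N$ is singular. We measure accuracy by
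$$R_{n,N}(\rho)=\sup_{f\in\cB^r}\E\|f-\widehat F_N\|_\rho^2,\qquad R_n(\rho)=\inf_{N\ge1}R_{n,N}(\rho).$$
Truncation never increases the error, so our lower bounds also hold for $\widehat f_N$. To measure stability we fix $\Gamma>1$ and define, with $\kappa_2$ the spectral condition number, the stable sample size
$$n_\rho(N)=\min\Big\{n:\ \PP\big(\kappa_2(G_N)\le\Gamma\big)\ge\tfrac12\Big\}.$$

BenSaber, Dabo-Niang and Karoui \cite{BDK} studied this estimator for Beta designs. They obtained $n_{\rho_\alpha}(N)=O(N^{(2\alpha+2)d}\log N)$, which led them to favor $\alpha=-\frac12$. On the periodic Sobolev space of order $r>d(\alpha+1)$ they obtained the rate $n^{-2s/(2s+d)}$ with $s=r-d/2$. The classical minimax rate for smoothness $r$ is $n^{-2r/(2r+d)}$, see for example \cite{Stone,Tsybakov}. This leaves a gap of $d/2$ derivatives. The later work \cite{JK} treats a smaller polynomial space and weighted Sobolev classes.

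The general bound $n_\rho(N)=O(K_N\log N)$ is due to Cohen, Davenport and Leviatan \cite{CDL}. For univariate Jacobi weights, the corresponding power of $N$ is necessary, as shown in \cite{APS} for deterministic nodes and in \cite{XZ} for random nodes. These two papers extend the impossibility theorem of \cite{PTK}, which sets stability against the speed of approximation of analytic functions when the nodes cluster too weakly at the boundary. On the approximation side, no derivative is lost for the uniform measure \cite{CQ}, and Chebyshev sampling gives the optimal main rate for spaces of mixed smoothness \cite{BLNU}. The obstruction found here is of a different kind. It concerns isotropic smoothness in dimension $d\ge2$, and it is caused by the clustering that stability demands.

Our main result is the following lower bound. Let $\rho$ be admissible, let $d\le\nu\le\frac{3d-1}2$, and suppose that
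\begin{equation}\label{stable}
n_\rho(N)\le C_0\,N^\nu\log N\qquad\text{for all large }N.
\end{equation}
Then, with $c>0$ independent of $\rho$ and $C_0$,
\begin{equation}\label{main}
\liminf_{n\to\infty}\,n^{\frac{2s}{2s+d}}R_n(\rho)\ge c\,C_0^{-\frac d{2s+d}},\qquad s=r-\frac{3d-1-2\nu}4.
\end{equation}
For each such $\nu$ we give one design that satisfies \eqref{stable} and attains this rate for every $r>d/2$. For $\nu=d$ it is the Chebyshev design, and for $\nu>d$ it has atoms. At the endpoint $\nu=\frac{3d-1}2$ a singular part cannot be avoided. Indeed, we prove that an admissible design with a density cannot have both $n_\rho(N)=o(N^{2d-1}\log N)$ and the classical rate, and that this threshold is attained too.

A second result gives the exact order of the risk of the estimator of \cite{BDK}. For $\alpha\ge-\frac12$ and all $n,N\ge1$,
\begin{equation}\label{beta}
R_{n,N}(\rho_\alpha)\asymp\min\Big(1,\frac{N^d}n\Big)+N^{-2r+(d-1)\alpha_-},\qquad \alpha_-=\max(0,-\alpha).
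\end{equation}
So the estimator attains the classical rate if and only if $\alpha\ge0$. The upper bound for $\alpha\ge0$ also follows from \cite{CQ,MVZ}; the new case is $\alpha<0$. For instance, if $d=5$, $r=3$ and $\alpha=-\frac12$, the bound of \cite{BDK} is $n^{-1/6}$, the true rate is $n^{-4/9}$, and the minimax rate is $n^{-6/11}$.

The loss comes from the edges of the cube. A tube of radius $1/N$ around an edge contains about $N^{(d+1)/2}$ nodes of the Chebyshev grid of order $N$, and stability forces the design to put mass near most of them. A function of $\cB^r$ can concentrate on this tube while oscillating along it too fast for $\cH_N$ to follow.

Section 2 collects the tools we use. Section 3 proves the lower bounds and an approximation estimate for arbitrary measures. Section 4 gives the designs that attain the lower bounds, and a polynomial space that escapes them. Section 5 discusses the scope of the results.

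\section{Mathematical preliminaries}

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,r,\sigma,M,\Gamma$ and on fixed exponents such as $\nu$ and $\alpha$. They do not otherwise depend on $\rho$, and they do not depend on $C_0$. The threshold in the phrase ``for large $N$'' may depend on all fixed data. We put $k=\lceil r\rceil$. We write $|x|$ for the maximum norm of a vector, $|E|$ for the Lebesgue measure of a set, and $Q(x,t)=\{y\in\R^d:|y-x|\le t\}$.

We often use the substitution
$$x=\xi(\theta)=\big(\sin^2(\theta_1/2),\dots,\sin^2(\theta_d/2)\big).$$
It maps the uniform law on $[0,\pi]^d$ to $\rho_*$. It identifies $\cH_N$ with the trigonometric polynomials that are even and of degree at most $N$ in each variable. For a univariate polynomial $P$ of degree at most $N$, Bernstein's inequalities \cite{Timan} read
\begin{equation}\label{bern}
\Big|\frac{d^l}{d\theta^l}P\big(\sin^2(\theta/2)\big)\Big|\le N^l\|P\|_\infty,\qquad |P^{(l)}(t)|\le C_l\Big(\frac N{\sqrt{t(1-t)}}\Big)^l\|P\|_\infty .
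\end{equation}
Call the box $\xi\big(Q(\theta,\frac1{2dN})\big)$ the $N$-cell of $x=\xi(\theta)$. Its $j$-th side has length $\asymp\sqrt{\delta_j(x)}/N+N^{-2}$, where
$$\delta_j(x)=\min(x_j,1-x_j),\qquad \delta(x)=\max_j\delta_j(x).$$
Note that $\delta(x)$ is the distance from $x$ to the nearest vertex. By \eqref{bern}, any $p\in\cH_N$ satisfies $|p|\ge\frac12\|p\|_\infty$ on the cell of a maximum point of $|p|$. Hence
\begin{equation}\label{cells}
K_N\le\frac4{\inf\{\rho(C):\ C\text{ an $N$-cell}\}}.
\end{equation}
This proves the criterion for admissibility given in the introduction. It also gives $K_N\lesssim N^{(2\alpha+2)d}$ for $\rho_\alpha$.

We localize with the normalized reproducing kernel of $\cH_N$ in $L^2(\rho_*)$,
$$\varphi_z(x)=\prod_{j=1}^d\frac{1+2\sum_{l=1}^N\cos(l\theta_j)\cos(l\theta_j')}{2N+1},\qquad x=\xi(\theta),\quad z=\xi(\theta').$$
It belongs to $\cH_N$ and satisfies
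\begin{equation}\label{kernel}
\|\varphi_z\|_\infty\le1,\qquad \varphi_z(z)\gtrsim1,\qquad \int\varphi_z(x)^2\,d\rho_*(z)\le N^{-d}\quad(x\in I^d).
\end{equation}
The second bound follows from $\cos^2u+\cos^22u\ge\frac7{16}$, and the third from orthogonality.

We shall use three known results. In the first two, $V$ is a space of polynomials of dimension $D$, the design $\rho$ is admissible, and $G$ is the empirical Gram matrix of a $\rho$-orthonormal basis of $V$.

\medskip
\noindent{\bf Matrix Chernoff bound} \cite{CDL,Tropp}. If $\|p\|_\infty^2\le K\|p\|_\rho^2$ for all $p\in V$, then for $0<\epsilon<1$,
\begin{equation}\label{chernoff}
\PP\big(\|G-\mathrm{Id}\|_2>\epsilon\big)\le2D\exp\Big(-\frac{\epsilon^2n}{3K}\Big).
\end{equation}
In particular, $n_\rho(N)\lesssim K_N\log N$ for $N\ge2$.

\medskip
\noindent{\bf Risk of truncated least squares} \cite[Theorem 1]{MVZ}. Suppose that $\E[Y^2\mid X]\le b^2$. Let $\widehat g$ be the minimal norm least squares estimator in $V$, truncated at level $b$. Then
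$$\E\|f-\widehat g\|_\rho^2\le\dist_\rho(f,V)^2+\frac{8b^2D}{n+1}.$$

\medskip
\noindent{\bf Local polynomial approximation.} For $f\in H^r(\R^d)$ there is a measure $\mu_f$ with $\mu_f(\R^d)\lesssim\|f\|_{H^r}^2$ and the following property. Every cube $Q=Q(x,t)$ carries a polynomial $P_Q$ of total degree less than $k$ such that
\begin{equation}\label{local}
\sup_Q|f-P_Q|^2\lesssim t^{2r-d}\mu_f(Q).
\end{equation}
This is the Bramble--Hilbert lemma of integer or fractional order \cite{DS}, combined with the Sobolev embedding and scaling. The density of $\mu_f$ at $y$ is $|\nabla^rf(y)|^2$ if $r$ is an integer, and otherwise
$$\int_{\R^d}\frac{|\nabla^{k-1}f(y)-\nabla^{k-1}f(y')|^2}{|y-y'|^{d+2(r-k+1)}}\,dy'.$$

We close this section with three elementary lemmas.

\begin{lemma}\label{risk}
Let $R$ be the worst case risk over $\cB^r$ of the estimator defined like $\widehat F_N$, with $V$ in place of $\cH_N$. Let $\pi_0=\PP(G\text{ is singular})$. Then
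$$\min\Big(1,\frac Dn\Big)\lesssim R\lesssim\frac Dn+\sup_{f\in\cB^r}\dist_\rho(f,V)^2+\pi_0 .$$
\end{lemma}

\begin{proof}
For the upper bound, apply the result of \cite{MVZ} with $b^2=M^2+\sigma^2$. A further truncation at level $M$ does not increase the error, and the singular event contributes at most $M^2\pi_0$.

A nonzero constant $f\in\cB^r$ shows that $R\gtrsim\pi_0$. This settles the case $n<D$. For $n\ge D$, take $f=0$ and add an independent point $X_{n+1}$. Let $h\in[0,1]$ be the last diagonal entry of the orthogonal projection of $\R^{n+1}$ onto $\{(p(X_i))_{i\le n+1}:p\in V\}$. By exchangeability, $\E h\ge(1-\pi_0)D/(n+1)$. Suppose that $G$ is invertible, and let $v$ be the vector of basis values at $X_{n+1}$. Given the points, the least squares prediction at $X_{n+1}$ is centered Gaussian with variance
$$\sigma^2v^T(nG)^{-1}v\ge\sigma^2v^T(nG+vv^T)^{-1}v=\sigma^2h.$$
Its truncation therefore has second moment $\gtrsim h$. Hence $R\gtrsim\E h-\pi_0\ge D/(n+1)-2\pi_0$. Together with $R\gtrsim\pi_0$, this gives the lower bound.
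\end{proof}

Let $\cT_N$ be the Chebyshev polynomial of degree $100N$ on $I$, so that $\cT_N(\sin^2(\theta/2))=\cos(100N\theta)$.

\begin{lemma}\label{osc}
Fix an interval $J\subset[\frac14,\frac34]$ of positive length and $b>0$. For large $N$ the following holds. Let $g=a\cT_N$, where $a$ is a function with $a\ge A>0$ on $J$, and let $P$ be a polynomial of degree at most $N$. If $J=[\frac14,\frac34]$, or if $\|P\|_\infty\le N^bA$, then $|g-P|\ge A/4$ on a subset of $J$ of measure at least $|J|/8$.
\end{lemma}

\begin{proof}
On $J$ we have $\frac{\sqrt3}4\le\frac{dt}{d\theta}\le\frac12$. So $J$ corresponds to a $\theta$-interval of length $\eta\ge2|J|$. This interval contains $m\ge30N\eta$ consecutive arcs of length $\pi/(150N)$ on which $|\cT_N|\ge\frac12$, with alternating signs. Call an arc good if $|g-P|\ge A/4$ on all of it. If at least $m/4$ arcs are good, their images in $J$ have total length at least $\pi\sqrt3\,\eta/80\ge|J|/8$.

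Suppose that fewer than $m/4$ arcs are good. Each other arc contains a point where $P$ has the sign of $g$ and $|P|>A/4$. Counting adjacent pairs of such arcs, we find $l\ge m/2-1\ge14N\eta$ distinct zeros of $P$ in $J$. If $J=[\frac14,\frac34]$, then $\eta=\pi/3$ and $l>N$, so $P=0$. In the other case, the interpolation remainder formula in the variable $\theta$ and \eqref{bern} give
$$\sup_J|P|\le\frac{(\eta N)^l}{l!}\|P\|_\infty\le\Big(\frac e{14}\Big)^{14N\eta}N^bA<\frac A4 .$$
Both conclusions contradict the existence of a point of $J$ with $|P|>A/4$.
\end{proof}

\begin{lemma}\label{reduction}
Let $\rho$ be admissible with $K_N=O(N^\nu\log N)$, and let $s,\beta>0$ with $2s+d>\nu\ge d$. Suppose that for each large $N$ there is $f_N\in\cB^r$, with $\|f_N\|_\infty\le M/2$, such that
\begin{equation}\label{far}
\int\min\big((f_N-p)^2,1\big)\,d\rho\ge\beta N^{-2s}\qquad\text{for all }p\in\cH_N\text{ with }\|p\|_\infty\le N^\nu.
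\end{equation}
Then $\liminf_{n}n^{2s/(2s+d)}R_n(\rho)\gtrsim\beta^{d/(2s+d)}$.
\end{lemma}

\begin{proof}
Let $n$ be large and $N=\lceil(\beta n)^{1/(2s+d)}\rceil$. For a degree $N'>N$, Lemma \ref{risk} gives $R_{n,N'}\gtrsim N^d/n$.

For $N'\le N$, take $f=f_N$. Since $n/(K_N\log N)\to\infty$, \eqref{chernoff} and Markov's inequality show that with probability at least $\frac12$ we have both $\lambda_{\min}(G_N)\ge\frac12$ and $\frac1n\sum_iY_i^2\le4(M^2+\sigma^2)$. On this event,
$$\|\widehat f_{N'}\|_\infty^2\le2K_N\|\widehat f_{N'}\|_n^2\le8(M^2+\sigma^2)K_N\le N^{2\nu}.$$
Moreover, $|f_N-\widehat F_{N'}|\ge\min(|f_N-\widehat f_{N'}|,M/2)$ pointwise. So \eqref{far} gives $R_{n,N'}\gtrsim\beta N^{-2s}$. Both lower bounds have order $\beta^{d/(2s+d)}n^{-2s/(2s+d)}$.
\end{proof}

\section{Stability and convergence rates for a general design}

We begin by finding what stability forces on the design. The next theorem is a converse of \eqref{chernoff}. Its second estimate has no logarithm, and this is what makes our final bounds sharp. The proof combines two familiar devices: taking powers of a peak polynomial, and a coupon collector argument.

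\begin{theorem}\label{thm:christoffel}
Let $\rho$ be admissible and satisfy \eqref{stable} for some $\nu\ge d$. Then for large $N$,
\begin{equation}\label{Kbound}
K_N\lesssim C_0N^\nu\log N,
\end{equation}
and there is a Borel set $U_N\subset I$ with $|U_N|\le40N^{-1/12}$ such that
\begin{equation}\label{lambdabound}
\lambda_N(z)\gtrsim C_0^{-1}N^{-\nu}\qquad\text{for all }z\in I^d\text{ with }z_d\notin U_N.
\end{equation}
\end{theorem}

\begin{proof}
The constant polynomial shows that $\lambda_{\max}(G_N)\ge1$. So for $n=n_\rho(N)$, with probability at least $\frac12$,
\begin{equation}\label{norming}
\|p\|_\rho^2\le\Gamma\|p\|_n^2\qquad\text{for all }p\in\cH_N.
\end{equation}

\emph{Step 1: proof of \eqref{Kbound}.} Choose $q\in\cH_N$ with $\|q\|_\infty=1$ and $\|q\|_\rho^2=1/K_N$, and let $n=n_\rho(2N)$. With probability at least $\frac34$ we have $\sum_iq(X_i)^2\le4n/K_N$. Some sample satisfies this together with \eqref{norming} in degree $2N$. For that sample,
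$$\frac1{K_{2N}}\le\|q^2\|_\rho^2\le\frac\Gamma n\Big(\sum_iq(X_i)^2\Big)^2\le\frac{16\Gamma n}{K_N^2}.$$
Thus $K_N^2\le16\Gamma n_\rho(2N)K_{2N}$. Iteration gives
$$\log K_N\le\sum_{i=1}^l2^{-i}\log\big(16\Gamma n_\rho(2^iN)\big)+2^{-l}\log K_{2^lN}.$$
By admissibility, the last term tends to zero as $l\to\infty$. Since $n_\rho(2^iN)\le2^{i(\nu+1)}C_0N^\nu\log N$, we obtain \eqref{Kbound}.

\emph{Step 2: a pointwise recursion.} Let $n=n_\rho(4N)$, and call a point $z\in I^d$ exceptional if
\begin{equation}\label{exceptional}
\lambda_{4N}(z)>\frac{256\,\Gamma n}{\log N}\,\lambda_N(z)^2 .
\end{equation}
We claim that, for large $N$, there cannot be $T=\lceil N^{1/4}\rceil$ exceptional points $z^1,\dots,z^T$ whose last coordinates are at mutual distance at least $2N^{-1/3}$.

Suppose there are. Let $p_l$ attain the minimum that defines $\lambda_N(z^l)$, and put
$$q_l(x)=p_l(x)\big(1-(x_d-z^l_d)^2\big)^{\lfloor N/2\rfloor}\in\cH_{2N},\qquad g_l=\frac{q_l^2}{\lambda_N(z^l)},\qquad \tau=\frac{16n}{\log N}.$$
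Then $q_l(z^l)=1$ and $\int g_l\,d\rho\le1$. Also $\tau\ge2$, because $n\ge\dim\cH_{4N}$. If $|x_d-z_d^l|\ge N^{-1/3}$, then \eqref{Kbound} gives
$$g_l(x)\le K_N\exp\big(-(N-1)N^{-2/3}\big)\le1 .$$
Hence the sets $E_l=\{g_l>\tau\}$ are disjoint, and $\rho(E_l)\le1/\tau$.

Each $E_l$ contains no sample point with probability at least $(1-1/\tau)^n\ge e^{-2n/\tau}=N^{-1/8}$. These events have nonpositive pairwise covariances, since $(1-u-v)^n\le(1-u)^n(1-v)^n$. So the number of empty sets has mean at least $N^{1/8}$, and its variance is at most its mean. By Chebyshev's inequality, some $E_l$ is empty with probability at least $1-N^{-1/8}$.

Next let $W_l=\sum_i\min(g_l(X_i)/\tau,1)$. Each summand lies in $[0,1]$ and has mean at most $1/\tau$, so $\E e^{W_l}\le(1+2/\tau)^n\le N^{1/8}$. Therefore $\max_lW_l\le\log N$ with probability at least $1-TN^{-7/8}$.

For large $N$, some sample has both properties and satisfies \eqref{norming} in degree $4N$. For an index $l$ with $E_l$ empty we have $\sum_ig_l(X_i)^2\le\tau^2W_l\le\tau^2\log N$. Consequently,
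$$\lambda_{4N}(z^l)\le\|q_l^2\|_\rho^2\le\Gamma\|q_l^2\|_n^2\le\Gamma\lambda_N(z^l)^2\,\frac{\tau^2\log N}n=\frac{256\,\Gamma n}{\log N}\,\lambda_N(z^l)^2 .$$
This contradicts \eqref{exceptional} and proves the claim. Taking a maximal separated family, we see that the last coordinates of all exceptional points lie in a finite union $S_N\subset I$ of intervals with $|S_N|\le4N^{-1/12}$.

\emph{Step 3: iteration.} Put $U_N=\bigcup_{i\ge0}S_{4^iN}$, so that $|U_N|\le40N^{-1/12}$. Let $z_d\notin U_N$, and set
$$y_i=512\cdot16^\nu\,\Gamma C_0\,(4^iN)^\nu\lambda_{4^iN}(z).$$
The point $z$ is not exceptional in any degree $4^iN$. By \eqref{stable} and the inequality $\log(4m)\le2\log m$ for $m\ge4$, this gives $y_{i+1}\le y_i^2$. On the other hand, \eqref{Kbound} gives $y_i\gtrsim1/\log(4^iN)$. These two facts are incompatible if $y_0<1$. So $y_0\ge1$, which is \eqref{lambdabound}.
\end{proof}

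\begin{remark}
By \eqref{kernel}, $\lambda_N(z)\lesssim\|\varphi_z\|_\rho^2$, and therefore $\int\lambda_N\,d\rho_*\lesssim N^{-d}$. Comparison with \eqref{lambdabound} shows that no admissible design has $n_\rho(N)=o(N^d\log N)$. This is why we only consider $\nu\ge d$.
\end{remark}

We now prove the main lower bound.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $r>d/2$ and $d\le\nu\le\frac{3d-1}2$, and put $s=r-\frac{3d-1-2\nu}4$. Every admissible design that satisfies \eqref{stable} obeys
$$\liminf_{n\to\infty}\,n^{\frac{2s}{2s+d}}R_n(\rho)\gtrsim C_0^{-\frac d{2s+d}}.$$
\end{theorem}

\begin{proof}
\emph{Step 1: a function concentrated along an edge.} Put
\begin{equation}\label{test}
f_N(x)=A\,v_N(x_d)\prod_{j<d}u_N(x_j),\qquad u_N(t)=(Nt)^k(1-t)^{N+k},\qquad v_N(t)=t^k(1-t)^k\,\cT_N(t).
\end{equation}
For $0\le l\le k$, the Leibniz rule and \eqref{bern} give
$$|u_N^{(l)}(t)|\lesssim N^l(1+Nt)^ke^{-Nt},\qquad |v_N^{(l)}(t)|\lesssim N^l\qquad(t\in I).$$
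Each factor vanishes to order $k$ at both ends of $I$. So the extension of $f_N$ by zero lies in $H^k(\R^d)$, and $\|f_N\|_{H^l}\lesssim AN^{l-(d-1)/2}$ for $l=0$ and $l=k$. By H\"older's inequality on the Fourier side, the same holds for $l=r$. Thus $f_N\in\cB^r$ if
$$A=c_1N^{-r+(d-1)/2}$$
with a small $c_1=c_1(d,r)\le1$. Since $r>d/2$, we have $A^2\le1/N$ and $\|f_N\|_\infty\to0$.

We have $u_N\gtrsim1$ on $[\frac1{4N},\frac1{2N}]$. Apply Lemma \ref{osc} with $J=[\frac14,\frac34]$. It yields $c_2=c_2(d,r)>0$ such that, for large $N$, for every $p\in\cH_N$ and every $x'\in[\frac1{4N},\frac1{2N}]^{d-1}$,
\begin{equation}\label{lines}
\Big|\Big\{t\in[\tfrac14,\tfrac34]:\ |(f_N-p)(x',t)|\ge c_2A\Big\}\Big|\ge\frac1{16}.
\end{equation}

\emph{Step 2: comparison of $\rho$ with $\rho_*$.} Let $p\in\cH_N$ with $\|p\|_\infty\le N^\nu$, and put $q=f_N-p$. Then $\|q\|_\infty\le N^{\nu+1}$. Let $b=\lceil4(\nu+1)\rceil$ and $L=(b+102)N$. For $z\in I^d$ with $z_d\notin U_L$, put
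$$g=q\,\varphi_z^{\,b},\qquad \Phi(z)=\int\min(q^2,1)\,\varphi_z^2\,d\rho .$$
Note that $|g|\le|q|$ and $g\varphi_z\in\cH_L$.

If $\|g\|_\infty\le1$, then $\min(q^2,1)\ge g^2$. By \eqref{kernel} and \eqref{lambdabound},
$$\Phi(z)\ge\|g\varphi_z\|_\rho^2\ge\lambda_L(z)\,q(z)^2\varphi_z(z)^{2b+2}\gtrsim C_0^{-1}N^{-\nu}q(z)^2 .$$
If $\|g\|_\infty>1$, let $y$ be a maximum point of $|g|$. Then $|\varphi_z(y)|^b\ge N^{-\nu-1}$, so $\varphi_z(y)^2\ge N^{-1/2}$. Also $\min(q^2,1)\ge g^2/\|g\|_\infty^2$. By \eqref{Kbound},
$$\Phi(z)\ge\frac{\|g\varphi_z\|_\rho^2}{\|g\|_\infty^2}\ge\frac{\varphi_z(y)^2}{K_L}\gtrsim C_0^{-1}N^{-\nu-1}\ge C_0^{-1}N^{-\nu}A^2 .$$
In both cases $\Phi(z)\gtrsim C_0^{-1}N^{-\nu}\min(q(z)^2,A^2)$. We integrate against $\rho_*$ and use the last bound in \eqref{kernel}. This gives
\begin{equation}\label{compare}
\int\min(q^2,1)\,d\rho\ge N^d\int\Phi\,d\rho_*\gtrsim C_0^{-1}N^{d-\nu}\int_{\{z_d\notin U_L\}}\min(q^2,A^2)\,d\rho_* .
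\end{equation}

\emph{Step 3: conclusion.} The interval $[\frac1{4N},\frac1{2N}]$ has Chebyshev measure $\asymp N^{-1/2}$, and $|U_L|\le\frac1{32}$ for large $N$. By \eqref{lines}, the last integral in \eqref{compare} is $\gtrsim A^2N^{-(d-1)/2}$. Hence
$$\int\min(q^2,1)\,d\rho\gtrsim C_0^{-1}N^{-2r+\frac{3d-1}2-\nu}=C_0^{-1}N^{-2s}.$$
Finally, $s>0$ and $2s+d-\nu=2r-\frac{d-1}2>0$. So Lemma \ref{reduction} applies with $\beta\asymp C_0^{-1}$.
\end{proof}

For designs with a density, the classical rate has a higher price.

\begin{theorem}\label{thm:density}
Let $d\ge2$ and $r>d/2$. If an admissible design has a density $w$ and satisfies $n_\rho(N)=o(N^{2d-1}\log N)$, then
$$n^{\frac{2r}{2r+d}}R_n(\rho)\longrightarrow\infty .$$
\end{theorem}

\begin{proof}
Condition \eqref{stable} holds with $\nu=2d-1$ and every $C_0>0$. We first show that $w$ is essentially unbounded on $\Sigma=I^{d-1}\times[\frac14,\frac34]$.

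Suppose that $w\le W$ almost everywhere on $\Sigma$. Let $z=(0,\dots,0,t)$ with $t\in[\frac13,\frac23]$. Each of the first $d-1$ factors of $\varphi_z$ is a normalized Dirichlet kernel. It is $\lesssim\min(1,(N\theta_j)^{-1})$ in absolute value, so its fourth power has integral $\lesssim N^{-2}$ with respect to $dx_j=\frac12\sin\theta_j\,d\theta_j$. By orthogonality, the fourth power of the last factor has integral $\lesssim N^{-1}$. Thus $\int\varphi_z^4\,dx\lesssim N^{-(2d-1)}$. The polynomial $\varphi_z(x)^2(1-(x_d-t)^2)^N$ belongs to $\cH_{4N}$ and is $\gtrsim1$ at $z$. It shows that
$$\lambda_{4N}(z)\lesssim WN^{-(2d-1)}+e^{-N/72}.$$
For large $N$ we can choose $t\notin U_{4N}$. If $C_0$ is small enough, this contradicts \eqref{lambdabound}.

Now fix any $W>0$. By the Lebesgue density theorem there is a cube $Q\subset\Sigma$ such that $|Q\cap\{w<W\}|\le|Q_0|/16$, where $Q_0$ is the concentric cube with half the side. Let $\chi$ be a rescaled copy of a fixed smooth bump, supported in $Q$ and equal to $1$ on $Q_0$. Put
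$$f_N(x)=A\,\chi(x)\,\cT_N(x_d),\qquad A=c_1N^{-r}|Q|^{-1/2}.$$
For large $N$, the derivatives of $f_N$ of order $l\le k$ are $\lesssim AN^l$. As before, $f_N\in\cB^r$ for a small $c_1=c_1(d,r)$, and $\|f_N\|_\infty\to0$.

Let $p\in\cH_N$ with $\|p\|_\infty\le N^\nu$. Apply Lemma \ref{osc}, with $b=\nu+r+1$, on each segment that crosses $Q_0$ in the $x_d$ direction. It shows that $|f_N-p|\ge A/4$ on a subset of $Q_0$ of measure at least $|Q_0|/8$. On at least half of this set we have $w\ge W$. Hence
$$\int\min\big((f_N-p)^2,1\big)\,d\rho\gtrsim WA^2|Q|\gtrsim WN^{-2r}.$$
Since $2r+d>\nu$, Lemma \ref{reduction} gives $\liminf_nn^{2r/(2r+d)}R_n(\rho)\gtrsim W^{d/(2r+d)}$. The implied constant does not depend on $W$, and $W$ is arbitrary.
\end{proof}

Take $\nu=\frac{3d-1}2$ in Theorem \ref{thm:main} and let $C_0$ tend to zero. Together with Theorem \ref{thm:density}, this gives the following.

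\begin{corollary}\label{cor}
Let $d\ge2$ and let $\rho$ be admissible. If $R_n(\rho)=O(n^{-2r/(2r+d)})$ for some $r>d/2$, then
$$\limsup_{N\to\infty}\frac{n_\rho(N)}{N^{(3d-1)/2}\log N}>0 .$$
If moreover $\rho$ has a density, the same holds with $2d-1$ in place of $(3d-1)/2$.
\end{corollary}

To show that these bounds are attained, we need an approximation estimate that allows singular measures. It rests on a pointwise bound of Timan type \cite{Timan} for an interpolating de la Vall\'ee Poussin operator. The use of \eqref{local} against an arbitrary measure goes back to Birman and Solomyak \cite{BS}. Let $Z_m=\xi(\frac\pi m\mathbb Z^d)$ be the Chebyshev--Lobatto grid, which has $(m+1)^d$ points. For a finite measure $\varrho$ on $I^d$, put
$$h(x)=\frac{\sqrt{\delta(x)}}m+\frac1{m^2},\qquad \Omega_m(\varrho)=\sup_{x\in I^d}\varrho\big(Q(x,h(x))\big).$$

\begin{theorem}\label{thm:approx}
Let $d\ge1$, $r>d/2$ and $m\ge2k$. For each $f\in H^r(\R^d)$ there is $V_mf\in\cH_{2m}$, equal to $f$ on $Z_m$, such that every finite measure $\varrho$ on $I^d$ satisfies
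$$\int(f-V_mf)^2\,d\varrho\lesssim m^{d-2r}\,\Omega_m(\varrho)\,\|f\|_{H^r}^2 .$$
\end{theorem}

\begin{proof}
Choose a real even Schwartz function $\psi$ whose Fourier transform $\widehat\psi(\omega)=\int\psi(t)e^{-\mathrm i\omega t}dt$ equals $1$ on $[-\frac\pi2,\frac\pi2]$, vanishes outside $(-\frac{3\pi}2,\frac{3\pi}2)$, and satisfies $\sum_{l\in\mathbb Z}\widehat\psi(\omega+2\pi l)=1$. Then $\psi(0)=1$ and $\psi$ vanishes at the other integers. Define
$$V_mf(\xi(\theta))=\sum_{a\in\mathbb Z^d}f\big(\xi(\pi a/m)\big)\prod_{j=1}^d\psi\Big(\frac{m\theta_j}\pi-a_j\Big).$$
The right side is even in each $\theta_j$, and it interpolates $f$ on $Z_m$. In one variable, Poisson's formula gives
$$\sum_{a\in\mathbb Z}e^{\mathrm i\pi la/m}\,\psi\Big(\frac{m\theta}\pi-a\Big)=\sum_{l'\equiv l\ (\mathrm{mod}\ 2m)}\widehat\psi\Big(\frac{\pi l'}m\Big)e^{\mathrm il'\theta}.$$
The sampled values are $2m$-periodic in each $a_j$. It follows that $V_mf\in\cH_{2m}$, and that $V_m$ reproduces polynomials of degree at most $m/2$ in each variable.

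Fix $x=\xi(\theta)$. Let $Q_l=Q(x,2^lh(x))$, and let $P_l=P_{Q_l}$ be as in \eqref{local}. For $i\le l$, a polynomial $P$ of total degree less than $k$ satisfies $\sup_{Q_l}|P|\lesssim2^{(l-i)k}\sup_{Q_i}|P|$. We apply this to $P_{i+1}-P_i$ and use $h\le2/m$. This yields
\begin{equation}\label{chain}
\sup_{Q_l}|f-P_0|\lesssim\sum_{i=0}^l2^{(l-i)k}\big(2^ih(x)\big)^{r-d/2}\mu_f(Q_l)^{1/2}\lesssim2^{lk}m^{d/2-r}\mu_f(Q_l)^{1/2}.
\end{equation}
By Taylor's formula,
$$|\xi(\pi a/m)-x|\le4h(x)\big(1+|a-m\theta/\pi|\big)^2 .$$
Since $\psi$ decays rapidly, the nodes outside $Q_{l-1}$ have total absolute weight $O_B(2^{-lB})$ in the sum that defines $V_mf(x)$, for every $B$. The total absolute weight of all nodes is bounded. We now write $f-V_mf=(f-P_0)-V_m(f-P_0)$. Then \eqref{chain} and the Cauchy--Schwarz inequality give
\begin{equation}\label{pointwise}
|f(x)-V_mf(x)|^2\lesssim m^{d-2r}\sum_{l\ge0}2^{-3dl}\mu_f\big(Q(x,2^lh(x))\big).
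\end{equation}

By Fubini's theorem, it remains to prove that $\varrho(S)\lesssim4^{dl}\Omega_m(\varrho)$ for every nonempty set of the form $S=\{x\in I^d:|x-y|\le2^lh(x)\}$. Let $x,x'\in S$ with $h(x)\ge h(x')$. Since $\delta$ is $1$-Lipschitz,
$$h(x)-h(x')\le\frac{\sqrt{|x-x'|}}m\le\frac{\sqrt{2^{l+1}h(x)}}m\le\frac{h(x)}2+\frac{2^l}{m^2}.$$
Hence $h(x)\le2^{l+2}h(x')$. With $h_0=\inf_Sh$, we get $S\subset Q(y,4^{l+1}h_0)$. So $S$ is covered by $O(4^{dl})$ cubes $Q(x,h_0)$ with $x\in S$, and each has mass at most $\Omega_m(\varrho)$.
\end{proof}

\begin{remark}\label{shape}
All sides of the box $Q(x,h(x))\cap I^d$ have length at most $4/m$, hence length $O(m^{-1/2})$ in the variable $\theta$. Choose $j$ with $\delta_j(x)=\delta(x)$, and call the $j$-th side the distinguished one. It has length $O(1/m)$ in the variable $\theta$, because $\sqrt{\delta+h}\le\sqrt\delta+1/m$ and $\sqrt{(\delta-h)_+}\ge\sqrt\delta-2/m$.
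\end{remark}

\section{Analysis of particular designs}

We first show that the lower bounds of Section 3 are attained. We then show how a change of polynomial space avoids them.

\subsection{Designs that attain the lower bounds}

In each example we apply Theorem \ref{thm:approx} with $m$ the largest power of two such that $2m\le N$. Bounded values of $N$ only affect the constants. For a design with a density, $G_N$ is almost surely invertible once $n\ge\dim\cH_N$. For smaller $n$ we use the bound $R_{n,N}\le4M^2$.

\medskip
\noindent{\bf Example 1: Beta designs.} We prove \eqref{beta}. Under the univariate Beta law, an interval of length $4/m$ has mass $\lesssim m^{\alpha_--1}$. This law has a bounded density in the variable $\theta$, so the distinguished side in Remark \ref{shape} has mass $\lesssim1/m$. Hence $\Omega_m(\rho_\alpha)\lesssim m^{-d+(d-1)\alpha_-}$. Theorem \ref{thm:approx} and Lemma \ref{risk} give the upper bound.

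In the lower bound, the first term comes from Lemma \ref{risk}. For $\alpha<0$, take $f_N$ from \eqref{test}. Estimate \eqref{lines} holds for every $p\in\cH_N$. So for large $N$ and every sample, $|f_N-\widehat F_N|\gtrsim A$ on a set of $\rho_\alpha$-measure $\gtrsim N^{-(d-1)(1+\alpha)}$. This gives
$$R_{n,N}(\rho_\alpha)\gtrsim A^2N^{-(d-1)(1+\alpha)}\asymp N^{-2r+(d-1)\alpha_-}.$$
For $\alpha\ge0$, replace $u_N$ by $u_1$ in \eqref{test} and take $A=c_1N^{-r}$. Then \eqref{lines} holds for $x'\in[\frac14,\frac12]^{d-1}$, and $R_{n,N}(\rho_\alpha)\gtrsim N^{-2r}$. Small degrees are covered by the test function of one fixed large degree.

Minimizing \eqref{beta} over $N$ gives
$$R_n(\rho_\alpha)\asymp n^{-\frac{2s}{2s+d}},\qquad s=r-\frac{(d-1)\alpha_-}2 .$$
Since $n_{\rho_*}(N)\lesssim N^d\log N$, the Chebyshev design attains Theorem \ref{thm:main} for $\nu=d$.

\medskip
\noindent{\bf Example 2: an optimal density.} Let $\rho$ have density $w=c\,\delta^{-1/2}$, which is unbounded only near the vertices. On the $N$-cell of $x$ we have $w\gtrsim(\sqrt{\delta(x)}+1/N)^{-1}$. One side of this cell has length $\asymp(\sqrt{\delta(x)}+1/N)/N$, and the others have length $\gtrsim N^{-2}$. So every cell has mass $\gtrsim N^{-(2d-1)}$. By \eqref{cells} and \eqref{chernoff}, $\rho$ is admissible and
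$$n_\rho(N)\lesssim N^{2d-1}\log N .$$
On the other hand, $w\le c\,\delta_j^{-1/2}$ for each $j$, and $\delta_j^{-1/2}dx_j\lesssim d\theta_j$. Using this for the distinguished side gives $\Omega_m(\rho)\lesssim m^{-d}$. Hence $R_{n,N}(\rho)\lesssim N^d/n+N^{-2r}$ and $R_n(\rho)\lesssim n^{-2r/(2r+d)}$. So Theorem \ref{thm:density} fails if $o$ is replaced by $O$.

\medskip
\noindent{\bf Example 3: the whole trade-off curve.} For $d<\nu\le\frac{3d-1}2$, let
$$\rho=c\Big(dx+\sum_{l\ge0}2^{-l\nu}\sum_{z\in Z_{2^l}}\mathrm{Dirac}_z\Big).$$
The total mass is finite because $\nu>d$, and $c$ normalizes it. Every $N$-cell contains a point of $Z_{2^l}$ once $2^l\ge\pi dN$. Hence $K_N\lesssim N^\nu$, the design is admissible, and
$$n_\rho(N)\lesssim N^\nu\log N .$$

The grids $Z_{2^l}$ are nested, so $f-V_mf$ vanishes on all those with $2^l\le m$. Let $\varrho$ be obtained from $\rho$ by deleting these terms of the sum. By Remark \ref{shape}, for $2^l>m$ the cube $Q(x,h(x))$ contains $\lesssim2^{ld}m^{-(d+1)/2}$ points of $Z_{2^l}$. Therefore
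$$\Omega_m(\varrho)\lesssim m^{-d}+m^{-\frac{d+1}2}\sum_{2^l>m}2^{l(d-\nu)}\lesssim m^{\frac{d-1}2-\nu}.$$
By Theorem \ref{thm:approx}, $\dist_\rho(f,\cH_N)^2\lesssim N^{-2s}$ for $f\in\cB^r$, with $s$ as in \eqref{main}.

The number of points drawn from the Lebesgue component is binomial with parameters $n$ and $c$. When it is at least $D=\dim\cH_N$, the matrix $G_N$ is almost surely invertible. Chebyshev's inequality gives $\pi_0\lesssim1/n$ for $n\ge2D/c$, so $\pi_0\lesssim D/n$ in all cases. By Lemma \ref{risk},
$$R_{n,N}(\rho)\lesssim\frac{N^d}n+N^{-2s},\qquad R_n(\rho)\lesssim n^{-\frac{2s}{2s+d}}.$$
Thus Theorem \ref{thm:main} is sharp for every $\nu$ in its range, and so is Corollary \ref{cor}. Table \ref{tab} summarizes the examples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}\hline
Design & Upper bound for $n_\rho(N)$ & Derivatives lost, $r-s$\\ \hline
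Chebyshev & $N^d\log N$ & $(d-1)/4$\\
Beta, $\alpha\ge-\frac12$ & $N^{(2\alpha+2)d}\log N$ & $(d-1)\alpha_-/2$\\
Example 2 & $N^{2d-1}\log N$ & $0$\\
Example 3, $d<\nu\le\frac{3d-1}2$ & $N^\nu\log N$ & $(3d-1-2\nu)/4$\\ \hline
\end{tabular}
\caption{Stable sample sizes and rates $n^{-2s/(2s+d)}$ on $\cB^r$, for $d\ge2$ and $r>d/2$.}
\label{tab}
\end{table}

\subsection{A polynomial space without loss}

The function \eqref{test} oscillates in one variable only, which suggests adding indices near the coordinate axes. Index sets of the following shape were introduced by Griebel and Knapek \cite{GK}. For $0<\gamma<1$, let
$$\Lambda_N=\Big\{\mathbf m\in\mathbb N_0^d:\ (1+|\mathbf m|)^{d(1-\gamma)}\prod_{j=1}^d(1+m_j)^\gamma\le N^d\Big\},$$
and let $\mathcal V_N$ be the span of the tensor product Chebyshev polynomials with indices in $\Lambda_N$.

\begin{theorem}\label{thm:repair}
Let $r>d/2$, $\frac d{2r}<\gamma<1$ and $\rho=\rho_*$. Then $\dim\mathcal V_N\asymp N^d$. For $N\ge2$ and a suitable constant $C$, the Gram matrix has condition number at most $\Gamma$ with probability at least $1-1/N$ whenever $n\ge CN^d\log N$. The truncated least squares estimator in $\mathcal V_N$ has worst case risk $\lesssim N^d/n+N^{-2r}$ over $\cB^r$. For $N\asymp n^{1/(2r+d)}$ this is $O(n^{-2r/(2r+d)})$.
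\end{theorem}

\begin{proof}
Split $\mathbb N_0^d$ into the blocks $\{\mathbf m:\ 2^{l_j}\le1+m_j<2^{l_j+1}\text{ for all }j\}$. For such a block put $J=\max_jl_j$ and $b=\sum_j(J-l_j)$. At most $(b+1)^d$ blocks have given values $(J,b)$. Each has $2^{dJ-b}$ elements, and on each the expression that defines $\Lambda_N$ is $\asymp2^{dJ-\gamma b}$. Summing first over $J$, we get
$$\#\Lambda_N\lesssim N^d\sum_{b\ge0}(b+1)^d2^{-(1-\gamma)b}\lesssim N^d .$$
Also $\Lambda_N\supset\{0,\dots,N-1\}^d$. The orthonormal Chebyshev polynomials are bounded by $2^{d/2}$. So \eqref{chernoff} applies with $K=2^d\,\#\Lambda_N$ and proves the stability claim.

Let $\Delta_l$ be the univariate Chebyshev projection onto the degrees $m$ with $2^l\le1+m<2^{l+1}$. In dimension one, $\Omega_m(\rho_*)\lesssim1/m$. So Theorem \ref{thm:approx} shows that $\Delta_l$ maps $H^t(\R)$ to $L^2(\rho_*)$ with norm $\lesssim2^{-lt}$, for every $t>\frac12$. This univariate fact is also contained in \cite[Corollary 2.2]{BLNU}.

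Fix $t$ with $\frac12<t<\gamma r/d$. Put $t_j=r-(d-1)t$ for one index with $l_j=J$, and $t_j=t$ for the others. All $t_j$ exceed $\frac12$ and their sum is $r$. Since $\prod_j(1+\omega_j^2)^{t_j}\le(1+\sum_j\omega_j^2)^r$, the space $H^r(\R^d)$ embeds in the Hilbert tensor product of the spaces $H^{t_j}(\R)$. Hence, for $f\in\cB^r$,
$$\|(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d})f\|_{\rho_*}\lesssim2^{-\sum_jl_jt_j}=2^{-rJ+tb}.$$
A block that is not contained in $\Lambda_N$ has $2^{dJ-\gamma b}\gtrsim N^d$. Summing over these blocks gives
$$\dist_{\rho_*}(f,\mathcal V_N)\lesssim N^{-r}\sum_{b\ge0}(b+1)^d2^{-(\gamma r/d-t)b}\lesssim N^{-r}.$$
The risk bound follows from Lemma \ref{risk}.
\end{proof}

\begin{remark}
The total degree spaces and the spaces defined by $\|\mathbf m\|_q\le N$ with fixed $0<q<1$, both mentioned in \cite{BDK}, do not remove the loss. Each lies between $\cH_{\lfloor cN\rfloor}$ and $\cH_N$ for some $c>0$, and passing to a subspace does not increase the condition number. So \eqref{stable} for these spaces implies \eqref{stable} for $\cH_N$, up to a constant factor. The proof of Lemma \ref{reduction} also applies to them, and Theorems \ref{thm:main} and \ref{thm:density} follow.
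\end{remark}

\begin{remark}
All rates are unchanged if $\cB^r$ is replaced by a ball of the periodic Sobolev space used in \cite{BDK}. That ball is contained in a multiple of $\cB^r$. Conversely, our test functions are constant or vanish to order $k$ on the boundary, so their periodic norms obey the same estimates.
\end{remark}

\section{Concluding remarks}

For $d\ge2$ and $r>d/2$, we have determined how far the convergence rate of \cite{BDK} can be improved. The loss of $d/2$ derivatives reduces to exactly $(d-1)\alpha_-/2$. Among admissible designs that are stable with $O(N^d\log N)$ points, none gives a better rate than the Chebyshev design. Recovering the remaining $(d-1)/4$ derivatives raises the stable sample size by a factor of order $N^{(d-1)/2}$, and by a factor of order $N^{d-1}$ if the design must have a density. Changing the index set recovers them at the cost of a constant factor.

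These statements concern unweighted least squares, one design for all degrees, and the error in the norm of that design. The dimension is fixed, and we have not tracked how the constants depend on it. The quantity $n_\rho(N)$ describes the largest degree that a design can support with a given sample. At a fixed noise level the risk is minimized by a smaller degree. For the uniform design, for example, $N\asymp n^{1/(2r+d)}$ is already in the stable range. In that situation, choosing $\alpha=-\frac12$ for the sake of stability is unnecessary and slows down convergence.

We leave two questions open. For designs with a density we have found the two ends of the trade-off, $\nu=d$ and $\nu=2d-1$, but not the curve between them. We have also not treated bounded regression functions of smoothness $r\le d/2$.

\begin{thebibliography}{99}

\bibitem{APS} B. Adcock, R. B. Platte and A. Shadrin, Optimal sampling rates for approximating analytic functions from pointwise samples, \emph{IMA J. Numer. Anal.} 39 (2019), 1360--1390.

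\bibitem{BLNU} F. Bartel, K. L\"uttgen, N. Nagel and T. Ullrich, Efficient recovery of non-periodic multivariate functions from few scattered samples, arXiv:2306.07140.

\bibitem{BDK} A. BenSaber, S. Dabo-Niang and A. Karoui, Multivariate nonparametric regression by least squares Jacobi polynomials approximations, arXiv:2202.01283.

\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Math. USSR-Sb.} 2 (1967), 295--317.

\bibitem{CQ} C. Canuto and A. Quarteroni, Approximation results for orthogonal polynomials in Sobolev spaces, \emph{Math. Comp.} 38 (1982), 67--86.

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, \emph{Found. Comput. Math.} 13 (2013), 819--834.

\bibitem{DS} T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces, \emph{Math. Comp.} 34 (1980), 441--463.

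\bibitem{GK} M. Griebel and S. Knapek, Optimized tensor-product approximation spaces, \emph{Constr. Approx.} 16 (2000), 525--540.

\bibitem{JK} M. Jebalia and A. Karoui, A stable Jacobi polynomials based least squares regression estimator associated with an ANOVA decomposition model, arXiv:2208.02891.

\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.

\bibitem{PTK} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, \emph{SIAM Rev.} 53 (2011), 308--318.

\bibitem{Stone} C. J. Stone, Optimal global rates of convergence for nonparametric regression, \emph{Ann. Statist.} 10 (1982), 1040--1053.

\bibitem{Timan} A. F. Timan, \emph{Theory of Approximation of Functions of a Real Variable}, Pergamon Press, 1963.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

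\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{XZ} Z. Xu and X. Zhang, Stability of least squares approximation under random sampling, arXiv:2407.10221.

\end{thebibliography}

\end{document}
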